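# The Devil and the Second Moment: A Short Proof of the Capacity of a Randomly Damaged Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The random graph theorem of Biswas and Venkatesh gives $C_n=(1-2\rho)^2pn/(2\log pn^2)$ as the capacity of an $n$-neuron outer-product memory whose links survive with probability $p$ and whose probes have error rate $\rho<1/2$. We give an elementary, self-contained proof that uses only exponential moments of one or two neural inputs. It covers every $p$ with $pn^2\to\infty$, subject to two amendments to the upper capacity, without which the printed statement is false. When $pn$ is of order $\log n$, a rounding allowance is needed, and two memories suffice. When $\rho=0$ and all but a bounded number of self-connections survive, the number of memories must be capped, and a cap of $n$ suffices.

## 1 ON FINDING AN ERROR WITHOUT COUNTING THE ERRORS

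Biswas and Venkatesh (1991) let a devil cut the links of an associative memory at random. Their main result on robustness, Theorem 3.1 of their paper, determines how many memories the damaged network can hold. Like most sharp capacity results, it makes the following maxim precise.

> *A network starts to fail as soon as the union bound stops guaranteeing its success.*

Success below capacity follows from a Chernoff bound. The difficulty is failure above capacity. With $m$ memories there are $mn$ bits that might be recalled wrongly, and these errors are rare and dependent.

The classical remedy is to show that the number of errors is asymptotically Poisson. McEliece, Posner, Rodemich, and Venkatesh (1987) do this for the fully connected network. They use large deviation estimates to find the joint probability of any fixed number of errors, and then apply inclusion and exclusion. For random graphs, Biswas and Venkatesh defer the proof to Venkatesh (1992), which is the closest earlier work and follows the same plan.[1] Bovier (1999), building on an idea of Loukianova (1997), obtains sharp upper bounds for the fully connected network from negative association. For sparse graphs, Löwe and Vermet (2015) prove lower capacities against arbitrary errors, with unspecified constants and no converse.

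The proof given here gives each bit an exponential weight and studies the sum of the weights. Expectations of these weights factor over the neurons, so the dependence between two bits reduces to a single covariance. No joint error probability has to be evaluated. There is no normal or Poisson approximation, no correlation inequality, and no study of the degrees or spectrum of the graph.

The general devices are borrowed. Exponential bounds for lower capacities are standard; see Komlós and Paturi (1988). Lemma 3.2, which we prove in full, joins Cramér's tilting argument in its Gärtner–Ellis form (Dembo and Zeitouni, 1998) to the truncated second moment method familiar from the random energy model (Bovier, 2006). Our contribution is to show that these suffice for the capacity theorem.

**Notation** We write $[n]=\{1,\dots,n\}$. A *sign* is a random variable with values $\pm1$, and it is *fair* if its mean is zero. Logarithms are natural and $\operatorname{sgn}0=1$. Limits are taken as $n\to\infty$, and $p$ and $m$ may depend on $n$. For fixed $0\le\rho<1/2$ put
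$$\delta=1-2\rho,\qquad d=p(n-1),\qquad L=\log pn^2,\qquad C_n=\frac{\delta^2pn}{2L}.$$

## 2 THE NETWORK

### 2.1 LINKS, MEMORIES, AND PROBES

The model consists of the following mutually independent variables, for $i,j\in[n]$ and $\alpha\in[m]$.

- The *link* $g_{ij}$ from neuron $j$ to neuron $i$ is $1$ with probability $p$ and $0$ otherwise. The links $g_{ii}$ are called *loops*.
- The *memory bit* $u_j^\alpha$ is a fair sign.
- The *noise* $z_j^\alpha$ is a sign equal to $-1$ with probability $\rho$, so that its mean is $\delta$.

The weights are $w_{ij}=\sum_\gamma u_i^\gamma u_j^\gamma$, and the probe for memory $\alpha$ has components $\hat u_j^\alpha=z_j^\alpha u_j^\alpha$. We take the dominance attribute $\mathcal D_\rho$ to be the event that one synchronous step corrects all $m$ probes:
$$\operatorname{sgn}\Big(\sum_j g_{ij}w_{ij}\hat u_j^\alpha\Big)=u_i^\alpha\qquad\text{for all } i,\alpha .$$
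We also treat the customary *loop-free* variant, in which every $g_{ii}$ is set to zero.

### 2.2 MARGINS

Call $a=(i,\alpha)$ a *site*. Its *margin* is $u_i^\alpha$ times the sum displayed above. The margin equals $X_a+H_a$, where
$$X_a=\sum_{j\ne i}g_{ij}\xi_{aj},\qquad \xi_{aj}=u_i^\alpha w_{ij}\hat u_j^\alpha,\qquad H_a=m\,g_{ii}z_i^\alpha .$$
The event $\mathcal D_\rho$ occurs if all margins are positive, and fails if some margin is negative.

By the *data* of neuron $j$ we mean its memory bits, its noise, and its outgoing links. Different neurons have independent data. For $j\neq i$,
$$\xi_{aj}=z_j^\alpha+\sum_{\gamma\ne\alpha}u_i^\alpha u_i^\gamma\hat u_j^\alpha u_j^\gamma .$$
Whatever the data of the neurons other than $j$, this has the law of a variable $\xi$ that is a sum of $m$ independent signs, one with mean $\delta$ and the rest fair. Conditioning on the data of neuron $i$ therefore shows that $X_a$ is independent of $H_a$, and that
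$$\mathbf Ee^{-tX_a}=\big[1+p(\phi(t)-1)\big]^{n-1},\qquad \phi(t)=\mathbf Ee^{-t\xi}=(1-\delta\tanh t)\cosh^mt. \tag{1}$$

## 3 RANDOM GRAPHS

**Theorem 3.1** *Fix $0\le\rho<1/2$ and $0<\lambda<1$, and suppose that $pn^2\to\infty$.*

a) *If $m\le(1-\lambda)C_n$, then $\mathbf P\{\mathcal D_\rho\}\to1$.*

b) *If $m\ge(1+\lambda)C_n+2$, then $\mathbf P\{\mathcal D_\rho\}\to0$, provided that*
$$\rho>0,\quad\text{or}\quad m\le n,\quad\text{or}\quad n(1-p)\to\infty. \tag{$*$}$$

*The term $2$ may be omitted if $m\to\infty$ or if $pn\le\frac12\log n$. In the loop-free variant the same statements hold without $(*)$.*

REMARKS: The term $2$ is thus unnecessary whenever $C_n\to\infty$. The printed theorem has neither this term nor $(*)$. Section 3.5 shows that dropping either one makes the statement false.

### 3.1 BELOW CAPACITY

Choose $t$ with $\tanh t=\delta/m$. (If $m=\delta=1$, let $t\to\infty$ in what follows.) Bernoulli's inequality gives $(1-\delta^2/m^2)^m\ge1-\delta^2/m$, so
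$$\phi(t)=(1-\delta^2/m)(1-\delta^2/m^2)^{-m/2}\le\sqrt{1-\delta^2/m}.$$
The function $\cosh y-\delta\sinh y$ decreases while $\tanh y\le\delta$, and $\tanh mt\le m\tanh t=\delta$. Hence $\mathbf Ee^{-tH_a}\le1$. Markov's inequality, (1), and the union bound give
$$1-\mathbf P\{\mathcal D_\rho\}\le mn\exp\Big\{-d\Big(1-\sqrt{1-\delta^2/m}\Big)\Big\}\le mn\,e^{-\delta^2d/2m}. \tag{2}$$
If $m\le(1-\lambda)C_n$, then $mn\le e^L$ for large $n$, and $\delta^2d/2m\ge(1-1/n)L/(1-\lambda)$. Since $L\to\infty$, part (a) follows. ∎

### 3.2 EXPONENTIAL WEIGHTS

**Lemma 3.2** *For each $n$, let $V_1,\dots,V_N$ be positive random variables, each distributed as $V$. Suppose that $s\to\infty$ and that $s^{-1}\log\mathbf EV^\theta\to\psi(\theta)$ for every fixed $\theta>0$, where $\psi$ is differentiable. Suppose also that*

i) $\psi'(1)>0$;

ii) $\liminf s^{-1}\log N>\psi'(1)-\psi(1)$;

iii) $\sum_{a\ne a'}\mathbf EV_aV_{a'}\le(1+o(1))(N\,\mathbf EV)^2$.

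*Then $\mathbf P\{\max_aV_a>1\}\to1$.*

PROOF: Put $h=\psi'(1)$, and fix $\varepsilon\in(0,h)$ smaller than the gap in (ii). Let $Z$ be the sum of those $V_a$ for which $|\log V_a-hs|\le\varepsilon s$. Every such $V_a$ exceeds $1$, so it suffices to show that $\mathbf P\{Z>0\}\to1$.

For any $\eta\in(0,1)$, an omitted $V_a$ is at most $\sum_\pm V_a^{1\pm\eta}e^{(\mp\eta h-\eta\varepsilon)s}$. Therefore
$$0\le1-\frac{\mathbf EZ}{N\,\mathbf EV}\le\sum_\pm\exp\Big\{s\big[\psi(1\pm\eta)-\psi(1)\mp\eta h-\eta\varepsilon+o(1)\big]\Big\}.$$
For a small fixed $\eta$ the right side tends to zero, by the definition of $h$. Thus $\mathbf EZ\sim N\,\mathbf EV$.

The diagonal terms of $\mathbf EZ^2$ total at most $e^{(h+\varepsilon)s}N\,\mathbf EV$, which is $o((N\,\mathbf EV)^2)$ by (ii). The other terms are bounded by (iii). By Cauchy–Schwarz, $\mathbf P\{Z>0\}\ge(\mathbf EZ)^2/\mathbf EZ^2\to1$. ∎

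We apply the lemma, for a suitable $t>0$, to
$$V_a=J_a\,e^{-tX_a},\qquad J_a=e^{-t\max(H_a,0)}\le1 .$$
If $V_a>1$, then the margin at $a$ is negative and $\mathcal D_\rho$ fails. Write $J$ for a variable with the common law of the $J_a$, and put $\mu=p(\phi(t)-1)$. By (1), $\mathbf EV=(1+\mu)^{n-1}\mathbf EJ$.

For distinct sites $a=(i,\alpha)$ and $a'=(k,\beta)$, let $\mathbf E'$ denote expectation given the data of neurons $i$ and $k$. Put
$$f_{aj}=e^{-t\xi_{aj}}-1,\qquad K=|\mathbf E'f_{aj}f_{a'j}|\qquad(j\notin\{i,k\}).$$
The quantity $K$ does not depend on $j$, and is a function of the memory bits of $i$ and $k$.

**Lemma 3.3** *If $(1+\mu)^2\ge1/2$, then*
$$\frac{\mathbf EV_aV_{a'}}{(\mathbf EV)^2}\le
\begin{cases}
(1+\mu)^{-2}\,\mathbf E\exp\{t(g_{ik}+g_{ki})|w_{ik}|+2pdK\}, & i\ne k,\\[2pt]
(\mathbf EJ)^{-2}\,\mathbf E\exp\{2dK\}, & i=k.
\end{cases}$$

PROOF: Under $\mathbf E'$, the neurons $j\notin\{i,k\}$ contribute independent factors to $V_aV_{a'}$. Let $q=p^2$ if $i\ne k$, and $q=p$ if $i=k$. Each factor has mean
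$$\mathbf E'(1+g_{ij}f_{aj})(1+g_{kj}f_{a'j})\le1+2\mu+qK\le(1+\mu)^2e^{2qK}.$$
If $i=k$, there are $n-1$ such factors, and what remains is $J_aJ_{a'}\le1$. If $i\ne k$, there are $n-2$, and what remains is at most $J_aJ_{a'}e^{t(g_{ik}+g_{ki})|w_{ik}|}$. In this case $J_a$ and $J_{a'}$ are independent of each other and of $(g_{ik},g_{ki},w_{ik},K)$. Take expectations and divide by $(\mathbf EV)^2$. ∎

### 3.3 ABOVE CAPACITY

By passing to subsequences, it suffices to prove part (b) in three cases:

1. $pn>\frac12\log n$ and $m\to\infty$;
2. $pn\le\frac12\log n$;
3. $pn>\frac12\log n$ and $m$ is constant.

The first is the main case. We treat it here, using only the weaker bound $m\ge(1+\lambda)C_n$. Take all $N=mn$ sites and set
$$s=\max\Big\{\Big(1+\frac\lambda2\Big)\frac{\delta^2d}{m},\ \log\log n\Big\},\qquad \tau=\sqrt{s/d},\qquad t=\tau/\sqrt m .$$
Then $s\to\infty$ and $\tau\to0$, and for large $n$
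$$s\le\frac{2+\lambda}{1+\lambda}\,L=O(\log n),\qquad \frac{\delta}{\tau\sqrt m}\le(1+\lambda/2)^{-1/2}. \tag{3}$$
Along a further subsequence, $\delta/(\tau\sqrt m)$ tends to some $\sigma\in[0,1)$. Assume for now that
$$\mathbf EJ^\theta=e^{o(s)}\qquad\text{for each fixed }\theta>0. \tag{4}$$
This is trivial in the loop-free variant. We return to loops at the end.

**One site.** We have $mt^2=\tau^2$ and $\delta t=(\sigma+o(1))\tau^2$. So (1) gives $\phi(\theta t)-1=(\theta^2/2-\sigma\theta+o(1))\tau^2$, and in particular $\mu\to0$. Since $d\tau^2=s$, (1) and (4) yield
$$\psi(\theta)=\theta^2/2-\sigma\theta .$$
Condition (i) holds because $\sigma<1$. Next, $\log N\ge\log nC_n=(1-o(1))L$. By (3),
$$\liminf\frac{\log N}{s}\ge\frac{1+\lambda}{2+\lambda}>\frac12=\psi'(1)-\psi(1),$$
which is (ii).

**Two sites.** Put $W=1+|w_{ik}|/\sqrt m$ if $i\ne k$, and $W=1$ if $i=k$. For $i\ne k$ the weight $w_{ik}$ is a sum of $m$ independent fair signs. The inequality $\cosh y\le e^{y^2/2}$ therefore shows that $\mathbf Ee^W$ and $\mathbf Ee^{c|\xi|/\sqrt m}$ are bounded uniformly in $m$, for each fixed $c$.

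Since $|e^{-y}-1+y|\le y^2e^{|y|}$, it follows that $f_{aj}+t\xi_{aj}$ has $L^2$ norm $O(\tau^2)$ under $\mathbf E'$. The norm of $t\xi_{aj}$ is $\tau$, and the same estimates hold for $a'$. By Cauchy–Schwarz,
$$K\le t^2|\mathbf E'\xi_{aj}\xi_{a'j}|+O(\tau^3).$$
Expanding the weights gives
$$|\mathbf E'\xi_{aj}\xi_{a'j}|\le\Big|\sum_{\gamma,\gamma'}u_i^\gamma u_k^{\gamma'}\,\mathbf E\big[u_j^\gamma u_j^{\gamma'}u_j^\alpha u_j^\beta\big]\Big| .$$
If $\alpha\ne\beta$, only the two terms with $\{\gamma,\gamma'\}=\{\alpha,\beta\}$ survive. If $\alpha=\beta$, then $i\ne k$ and the sum is $w_{ik}$. In both cases the right side is at most $2\sqrt m\,W$. As $1/\sqrt m=O(\tau)$ by (3), we obtain
$$K=O(\tau^3W),$$
with a deterministic constant that is the same for all pairs.

Now apply Lemma 3.3. For $i\ne k$, the exponent there is at most $\eta W$, where
$$\eta=O(\tau+pd\tau^3)=O\big(\tau+s^{3/2}/\sqrt n\big)\to0 .$$
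By Jensen's inequality $\mathbf Ee^{\eta W}\le(\mathbf Ee^W)^\eta\to1$, so the ratio in the lemma is at most $1+o(1)$. For $i=k$, the ratio is at most $e^{o(s)+O(\tau s)}=n^{o(1)}$, and there are at most $N^2/n$ such pairs. This proves (iii), and Lemma 3.2 gives $\mathbf P\{\mathcal D_\rho\}\to0$.

**Loops.** We have $1\ge\mathbf EJ^\theta\ge\max\{\rho,\ 1-p,\ e^{-\theta tm}\}$. Thus (4) holds if $\rho>0$ or $p\le1/2$. It also holds if $p>1/2$ and $m\le n$, because then $tm=\sqrt{sm/d}=O(\sqrt s)$.

By $(*)$, the only subsequences left have $m>n$ and $n'=\lfloor n(1-p)/2\rfloor\to\infty$. With probability tending to one, at least $n'$ neurons have no loop. Condition on the loops, which are independent of all the $X_a$, and use only the $N=mn'$ sites at $n'$ such neurons. At these sites $J_a=1$. Take $s=\log\log n'$. Then (3) still holds because $d<m$, and (ii) holds because $N\ge n$. The pairs with $i=k$ have relative contribution at most $e^{o(s)}/n'\to0$ in (iii). The rest of the argument is unchanged, and the main case is complete.

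### 3.4 THE SPARSEST NETWORKS

Suppose that $pn\le\frac12\log n$. Neuron $i$ errs on the first probe if it has no incoming link and $u_i^1=-1$. These $n$ events are independent, and each has probability at least $\frac12(1-p)^n\ge n^{-1/2-o(1)}$. Hence $\mathbf P\{\mathcal D_\rho\}\to0$ for every choice of $m\ge1$.

Finally, suppose that $pn>\frac12\log n$ and that $m\ge(1+\lambda)C_n+2$ is constant. Then $m\ge3$, $d=\Theta(\log n)$, $L\sim\log n$, and
$$\liminf\frac{\log n}{d}\ge\frac{(1+\lambda)\delta^2}{2(m-2)}. \tag{5}$$
Apply Lemma 3.2 to the $N=n$ sites $(i,1)$, with $s=d$ and $t$ fixed. Since $p\to0$, (1) gives $\psi(\theta)=\phi(\theta t)-1$. Lemma 3.3 gives (iii), because $K$ and $w_{ik}$ are bounded while $p$ and $pd$ tend to zero.

The function $\phi$ is strictly convex, has $\phi'(0)<0$, and tends to infinity because $\xi$ can be negative. It therefore has a minimum at some $t_*>0$. With $x=\tanh t_*$,
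$$\phi(t_*)=\frac{1-\delta x}{(1-x^2)^{m/2}}\ge\frac{(1-x^2)^{-(m-2)/2}}{1+\delta x}\ge e^{(m-2)x^2/2-\delta x}\ge1-\frac{\delta^2}{2(m-2)}. \tag{6}$$
Every $t>t_*$ satisfies (i). As $t\downarrow t_*$, the quantity $\psi'(1)-\psi(1)$ tends to $1-\phi(t_*)$. By (5) and (6), condition (ii) holds for $t$ close enough to $t_*$. This completes the proof of Theorem 3.1. ∎

### 3.5 THE TWO AMENDMENTS

EXAMPLE (rounding): Fix any $\rho<1/2$ and $m\ge1$, and put $x=\delta^2/m$. Since $1-\sqrt{1-x}>x/2$, there is a constant $c$ with
$$\frac1{1-\sqrt{1-x}}<c<\frac2x .$$
Let $pn=c\log n$. By (2), $\mathbf P\{\mathcal D_\rho\}\to1$. Yet $C_n\to\delta^2c/2<m$, so for small $\lambda$ we eventually have $m\ge(1+\lambda)C_n$. Some additive allowance is therefore necessary. We do not claim that $2$ is the smallest possible.

EXAMPLE (loops): Let $\rho=0$ and $m=n^5$, and let $n(1-p)$ be bounded. All loops are present with probability $p^n$, which is bounded away from zero. Also $\mathbf E\sum_{i\ne j}|w_{ij}|\le n^2\sqrt m=o(m)$, so this sum is less than $w_{ii}=m$ with probability tending to one. When both events occur, every state is a fixed point. Thus $\mathbf P\{\mathcal D_0\}$ does not tend to zero, although $m$ far exceeds $C_n$. This effect of the diagonal is known for fully connected networks; see Folli, Leonetti, and Ruocco (2017).

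## 4 BLOCK GRAPHS

Now divide the neurons into $n/b$ blocks of size $b$, and keep exactly the links that lie within a block. Theorem 4.1 of Biswas and Venkatesh follows at once, with the corresponding proviso on loops.

**Corollary 4.1** *Fix $0\le\rho<1/2$ and $0<\lambda<1$, let $b=\Omega(n)$, and put $B_n=\delta^2b/(2\log bn)$. If $m\le(1-\lambda)B_n$, then $\mathbf P\{\mathcal D_\rho\}\to1$. If $m\ge(1+\lambda)B_n$, then $\mathbf P\{\mathcal D_\rho\}\to0$, provided that $\rho>0$, or $m\le b$, or the loops are removed.*

PROOF: The blocks form a bounded number of independent, fully connected networks. Apply Theorem 3.1 to each, with $b$ neurons, $p=1$, and $\lambda/2$ in place of $\lambda$. This suffices because $\log b^2\sim\log bn$ and $B_n\to\infty$. ∎

REMARKS: Taking $b=n$ and $\rho=0$, with loops removed, recovers the capacity $n/(4\log n)$ of McEliece, Posner, Rodemich, and Venkatesh (1987). The separate results of Biswas and Venkatesh on block codes are not treated here.

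## Footnotes

[1] The descriptions of the methods of McEliece et al., Venkatesh, and Bovier are from recollection. Nothing in our proofs depends on them.
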